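\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\card}{\#}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\PPM}{PPM}
\DeclareMathOperator*{\hilberg}{hilb}
\newcommand{\hb}{\hilberg_{n\to\infty}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\tN}{\tilde N}
\newcommand{\tl}{\tilde\ell}
\newcommand{\tv}{\tilde v}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\begin{document}

\title{On the Vocabulary of Universal Markov Orders \\
  and the Deficiency of the PPM Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
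\maketitle

\begin{abstract}
  The number of distinct substrings whose length equals the universal
  Markov order of a string is known to bound block mutual information
  from above. We ask what this vocabulary size actually measures.
  Firstly, if the order is defined by Kolmogorov complexity, we show
  that the vocabulary size equals, up to logarithmic factors, the
  number of bits by which the Prediction by Partial Matching (PPM)
  code exceeds Kolmogorov complexity. This holds for every string of
  linear Kolmogorov complexity that avoids a fixed word. Secondly, for
  every stationary process with a positive R\'enyi entropy rate, the
  power-law exponent of the expected vocabulary size is the same for
  all codes that are at least as good as PPM. Thirdly, if the process
  is also biased in some context, this exponent equals that of the PPM
  mutual information, so the known bound is an equality. Neither of
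  the two hypotheses on the process can be dropped. The main tool is
  an inequality for individual strings: if the vocabulary grows with
  the order while the likelihood hardly improves, then the string is
  compressible.
\end{abstract}

\section{Introduction}
\label{secIntro}

We consider strings $x_j^k=(x_j,\ldots,x_k)$ over an alphabet $\X$ of
$D\ge 2$ letters, and stationary processes $(X_i)$ over $\X$ with
distribution $P$. Logarithms are binary. Let $h_k(x_1^n)$ be the
empirical conditional entropy of order $k$, and let $V_k(x_1^n)$ be
the set of distinct substrings of $x_1^n$ of length $k$. Refining
constructions of Merhav, Gutman, and Ziv \cite{MGZ89} and of Ryabko
and Astola \cite{RA06}, D\k{e}bowski \cite{D20} associated with the
length $\bH$ of a universal code the universal Markov order
\begin{align}
  \label{Order}
  \bM(x_1^n):=\min\{k\ge 0:(n-k)h_k(x_1^n)\le\bH(x_1^n)\}
\end{align}
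and proved that it estimates the Markov order consistently. Our
subject is the corresponding vocabulary size
\begin{align}
  \label{Voc}
  \bV(x_1^n):=\card V_{\bM(x_1^n)}(x_1^n).
\end{align}
We describe power-law growth by the Hilberg exponent
\begin{align}
  \hb s(n):=\limsup_{n\to\infty}\frac{\log\max\{1,s(n)\}}{\log n}.
\end{align}

Quantity (\ref{Voc}) serves as an operational count of the words in a
text. Let $\bH$ be the PPM code \cite{R84,CW84}, and let
$\bI(y;z):=\bH(y)+\bH(z)-\bH(yz)$. Theorem 13 of \cite{D20} states that
\begin{align}
  \label{Known}
  \hb\E\bI(X_1^n;X_{n+1}^{2n})\le\hb\E\bV(X_1^n)
\end{align}
for stationary processes with a positive R\'enyi entropy rate. Earlier
results of this kind used grammar-based codes \cite{D11} and the
Krichevsky-Trofimov order \cite{D18}. A later one \cite{D22} uses the
prefix-free Kolmogorov complexity $\bH^K$, with its order $\bM^K$ and
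vocabulary size $\bV^K$.

All these results bound the vocabulary from below. As far as we know,
it has not been asked what the vocabulary size is equal to, or whether
its exponent depends on the code. There is a reason to expect that it
does. A better code gives a larger order \cite[Theorem 5]{D20}, each
unit of the order can multiply the vocabulary by $D$, and definition
(\ref{Order}) contains no penalty for a large vocabulary. Known bounds
on the order do not settle the matter. The asymptotic bound of
\cite[Theorem 8]{D20}, namely $\log n$ divided by the entropy rate,
allows an almost linear vocabulary. The logarithmic bounds of Talata
\cite{T13} for related estimators require continuity assumptions and
leave a constant factor open, which amounts to a power of $n$ in the
vocabulary size.

Our answer is that the vocabulary size measures the inefficiency of
PPM. Put $\bD:=\max\{1,\bH-\bH^K\}$, where $\bH$ is the PPM code. For
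any word $u$ and any $\varepsilon>0$, we will find a constant $C$ such
that
\begin{align}
  \label{Headline}
  \frac{\bD(x_1^n)}{C\log n}\le\bV^K(x_1^n)\le C\,\bD(x_1^n)\log^2 n
\end{align}
for all strings of length $n\ge 2$ that do not contain $u$ and satisfy
$\bH^K(x_1^n)\ge\varepsilon n$. Notice that PPM plays no part in the
definition of $\bV^K$. After the preliminaries in
Section~\ref{secCodes}, the results are arranged as follows:
\begin{itemize}
\item In Section~\ref{secOverfit}, we prove that the growth of the
  vocabulary with the order is paid for either by a gain in
  likelihood or by compressibility. For a fixed Markov chain and fixed
  orders, the chi-square limit of the likelihood ratio \cite{AG57}
  says that each superfluous parameter yields a constant gain. Our
  inequality is a counterpart for all strings and all orders. It lets
  us compare the vocabularies of two arbitrary codes.
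\item In Section~\ref{secPPM}, we deduce (\ref{Headline}). Here we use
  the fact that PPM predicts uniformly in a new context, which also
  underlies the inconsistency of the Krichevsky-Trofimov estimator
  found by Csisz\'ar and Shields \cite{CS00}.
\item Section~\ref{secHilberg} treats stationary processes, with no
  ergodicity or mixing assumed. Under the hypothesis of
  (\ref{Known}), all codes at least as good as PPM, including
  Kolmogorov complexity, have the same vocabulary exponent, and no
  code has a larger one. Moreover, (\ref{Known}) holds for every
  stationary process. It is an equality under a weak condition, met
  for instance whenever some word has probability zero.
\item Section~\ref{secExamples} shows that the hypotheses are needed.
  Without a positive R\'enyi entropy rate, the exponents for PPM and
  Kolmogorov complexity can be $0$ and $1$. For a process with long
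  stretches of uniform noise, inequality (\ref{Known}) can be strict.
\end{itemize}

The argument of Section~\ref{secOverfit} builds on three known ideas.
Counting strings with given transition counts goes back to Whittle
\cite{W55}. Describing a circular string by its substring counts, one
length after another and with hypergeometric probabilities, is the
compression by substring enumeration of Dub\'e, Beaudoin, and Yokoo
\cite{DB10,DY11}. The formula for the second difference of the
vocabulary size is due to Cassaigne \cite{C97}. What we add is a
tilting of the hypergeometric probabilities that rewards vocabulary
growth and is valid for all margins.

\section{Codes and vocabularies}
\label{secCodes}

In this section we fix the notation, mostly following \cite{D20}.
Unless stated otherwise, $x=x_1^n$ is a string of length $n\ge 2$, and
we omit the argument $x$ when it is clear. The letter $C$ denotes
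positive constants that may change from line to line. They may depend
on the alphabet, on the universal machine, and on the objects fixed in
a statement, but never on $x$, $n$, or the orders. We write
$t_+:=\max\{t,0\}$.

Let $N(w|x)$ be the number of possibly overlapping occurrences of $w$
in $x$, with $N(\lambda|x_1^n)=n+1$ for the empty word $\lambda$. We
put $v_k:=\card V_k(x)$ and
\begin{align}
  \ell_k:=(n-k)h_k(x)=\min_q\sum_{i=k+1}^n-\log q(x_i|x_{i-k}^{i-1}),
\end{align}
where $q$ ranges over transition matrices of order $k$, and
$\ell_k=0$ for $k\ge n-1$. The word $x_{i-k}^{i-1}$ is the context at
time $i$, and $x_i$ is its successor. The variational formula shows
that $\ell_k$ does not increase with $k$ and that
$\ell_k(yz)\ge\ell_k(y)+\ell_k(z)$.

\begin{definition}
  A code is a function $\bH_1:\X^*\to(0,\infty)$ such that
  $\sum_{w\in\X^*}2^{-\bH_1(w)}\le 1$. Its order $\bM_1$ and its
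  vocabulary size $\bV_1$ are given by (\ref{Order}) and (\ref{Voc}).
\end{definition}

Codes need not be computable or universal. Symbols with subscripts $1$
and $2$ refer to arbitrary codes, and the superscript $K$ refers to
Kolmogorov complexity. We use the coding theorem \cite{LV08} in the
following form: if $Q:\X^*\to[0,\infty)$ is computable and has a
finite sum, then $\bH^K\le-\log Q+C$.

From now on, the plain symbols $\bH$, $\bM$, $\bV$, and $\bI$ refer to
the PPM code
\begin{align}
  \bH(x):=-\log\left[\frac{36}{\pi^4(n+1)^2}
  \sum_{k=0}^\infty\frac{\PPM_k(x)}{(k+1)^2}\right].
\end{align}
Here $\PPM_k(x)$ is the product over $i=1,\ldots,n$ of the conditional
probabilities
\begin{align}
  \PPM_k(x_i|x_1^{i-1}):=
  \begin{cases}
    1/D, & i\le k+1,\\[1ex]
    \dfrac{N(x_{i-k}^i|x_1^{i-1})+1}{N(x_{i-k}^{i-1}|x_1^{i-2})+D},
    & i>k+1.
  \end{cases}
\end{align}
The successors of a context seen $N$ times, $N_a$ of which equal $a$,
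jointly receive the probability
\begin{align}
  \label{Context}
  \binom{N+D-1}{D-1}^{-1}\frac{\prod_a N_a!}{N!}
  \ge\frac{1}{(n+1)^D}\prod_a\left(\frac{N_a}{N}\right)^{N_a}.
\end{align}
Consequently, for every $k\ge 0$,
\begin{align}
  \label{PPMUpper}
  \bH\le\ell_k+C(v_k+k)\log n.
\end{align}
The Krichevsky-Trofimov order $\bK\le n-1$ is the least $k$ that
maximizes $\PPM_k(x)$. Since $\PPM_k$ is a mixture of Markov measures
of order $k$, we have
\begin{align}
  \label{PPMLower}
  \bH\ge-\log\PPM_{\bK}(x)+2\log(n+1)\ge\ell_{\bK}.
\end{align}
In particular $\bM\le\bK$, which is \cite[Theorem 10]{D20}. We call
$\bD:=\max\{1,\bH-\bH^K\}$ the deficiency of the PPM code.

The following fact is a version of the Morse-Hedlund argument for
finite words, compare \cite{dL99}.

\begin{theorem}
  \label{theoMonotone}
  If $\ell_k>0$ then $v_{k+1}\ge v_k$. If $\ell_k>\log(en)$ then
  $v_{k+1}>v_k$.
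\end{theorem}
\begin{proof}
  Every word in $V_k(x)$ has a right extension in $V_{k+1}(x)$, except
  possibly the suffix of $x$. If $\ell_k>0$ then some word has at
  least two, so $v_{k+1}\ge v_k$. Suppose that equality holds. Then
  the suffix has no extension, exactly one word $w$ has two, and all
  other words have one. Let $b$ follow the last occurrence of $w$.
  From there on, the letters are forced until the suffix is reached.
  An earlier occurrence of $wb$ would lead to an earlier occurrence of
  the suffix, which would then have an extension. So $wb$ occurs once.
  With $N=N(w|x)$, we get
  $\ell_k=\log N+(N-1)\log\frac{N}{N-1}\le\log(en)$.
\end{proof}

Thus for any code $\bH_1$,
\begin{align}
  \label{Monotone}
  1=v_0\le v_1\le\ldots\le v_{\bM_1}=\bV_1.
\end{align}
Let the \emph{reduced order} of $\bH_1$ be the least $j$ such that
$\ell_j\le\max\{\bH_1,\log(en)\}$. Then $j\le\bM_1$ and, by Theorem
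\ref{theoMonotone},
\begin{align}
  \label{Reduced}
  j<v_j\le\bV_1,\qquad \ell_j\le\bH_1+\log(en).
\end{align}

It will be convenient to close $x$ into a circle. Take a new letter
$\$$ and regard $x\$$ as a circular word of length $n+1$. For a word
$w$ over $\X\cup\{\$\}$ with $|w|\le n$, let $\tN(w)$ be the number of
its occurrences on the circle. Then
$\sum_a\tN(aw)=\tN(w)=\sum_b\tN(wb)$ for $|w|<n$. Words without $\$$
have $\tN(w)=N(w|x)$, and words containing $\$$ occur at most once.
Let $\tv_k$ be the number of words of length $k$ on the circle, and
for $k<n$ let
\begin{align}
  \tl_k:=\sum_{|w|=k}\sum_b\tN(wb)\log\frac{\tN(w)}{\tN(wb)}.
\end{align}
Closing the circle adds $k$ contexts that occur once, and it gives the
suffix of $x$ the extra successor $\$$. Hence
\begin{align}
  \label{Circle}
  \tv_k=v_k+k,\qquad \ell_k\le\tl_k\le\ell_k+\log[e(n+1)].
\end{align}
Since $\tv_k$ does not decrease with $k$, inequality $\bM\le\bK$ gives
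\begin{align}
  \label{VvsK}
  \bV\le v_{\bK}+\bK.
\end{align}
Finally, $\tl_k$ is the difference of consecutive values of the
non-negative quantity $\sum_{|w|=k}\tN(w)\log\tN(w)$. Summing
$\bH_1<\tl_k$ over $k<\bM_1$ yields
\begin{align}
  \label{OrderBound}
  \bM_1\bH_1\le(n+1)\log(n+1),
\end{align}
which is essentially inequality (31) of \cite{D20}.

\section{Vocabulary growth and overfitting}
\label{secOverfit}

In this section we bound the increments $v_{k+1}-v_k$. We begin with a
single contingency table. Let $Z=(Z_{ab})$ be a $(D+1)\times(D+1)$
table of non-negative integers with row sums $Z_{a\cdot}$, column sums
$Z_{\cdot b}$, and total $N\ge 1$. Put
$\mu_{ab}:=Z_{a\cdot}Z_{\cdot b}/N$ and
\begin{align}
  p(Z)&:=\frac{\prod_a Z_{a\cdot}!\,\prod_b Z_{\cdot b}!}
        {N!\,\prod_{a,b}Z_{ab}!},
  \qquad
  G(Z):=\sum_{a,b}Z_{ab}\log\frac{Z_{ab}}{\mu_{ab}},
  \\
  \nu(Z)&:=\card\{(a,b):Z_{ab}>0\}-\card\{a:Z_{a\cdot}>0\}
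          -\card\{b:Z_{\cdot b}>0\}+1,
\end{align}
where empty cells contribute zero to $G$. For fixed margins, $p$ is
the hypergeometric distribution, obtained by matching $N$ row labels
with $N$ column labels uniformly at random. Inequality $\ln t\le t-1$
for $t=\sqrt{\mu_{ab}/Z_{ab}}$ gives
\begin{align}
  \label{Hellinger}
  G(Z)\ln 2\ge\sum_{a,b}\left(\sqrt{Z_{ab}}-\sqrt{\mu_{ab}}\right)^2.
\end{align}
We fix the constant $c:=10^{-5}D^{-2}$.

\begin{theorem}
  \label{theoTable}
  For any margins, the sum over all tables with these margins
  satisfies
  \begin{align}
    \sum_Z p(Z)\,2^{c\nu(Z)-G(Z)}\le 1.
  \end{align}
\end{theorem}
\begin{proof}
  Let $Z$ have distribution $p$. Choose a row and a column with the
  largest sums, and let $J$ be the set of the $D^2$ cells outside
  them. The number of nonzero cells in the chosen row and column is at
  most the number of nonzero rows plus the number of nonzero columns
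  minus one. Hence $\nu(Z)\le\sum_{J}\mathbf{1}\{Z_{ab}\ge 1\}$. Put
  \begin{align}
    Y_{ab}:=10^{-5}\,\mathbf{1}\{Z_{ab}\ge 1\}
    -\left(\sqrt{Z_{ab}}-\sqrt{\mu_{ab}}\right)^2.
  \end{align}
  By (\ref{Hellinger}) and convexity,
  $2^{c\nu-G}\le\exp(D^{-2}\sum_J Y_{ab})\le D^{-2}\sum_J e^{Y_{ab}}$.
  It suffices to show that $\E e^{Y_{ab}}\le 1$ for $(a,b)\in J$.
  Write $\xi=Z_{ab}$, $\mu=\mu_{ab}$, and
  $\delta=|\sqrt\xi-\sqrt\mu|$.

  If $\mu\le 1/4$ then $\xi\ge 1$ implies $\delta\ge 1/2$, so
  $Y_{ab}\le 0$ always.

  Now let $\mu>1/4$. Variable $\xi$ is hypergeometric with mean $\mu$.
  Since $Z_{a\cdot}\le N/2$ and $Z_{\cdot b}\le N/2$,
  \begin{align}
    \E(\xi-\mu)^2
    =\mu\cdot\frac{N-Z_{a\cdot}}{N}\cdot\frac{N-Z_{\cdot b}}{N-1}
    \ge\frac{\mu}{4}.
  \end{align}
  By \cite[Theorem 4]{H63}, a convex function of a sum sampled without
  replacement has an expectation no larger than with replacement. So
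  the binomial fourth moment gives
  $\E(\xi-\mu)^4\le\mu+3\mu^2\le 7\mu^2$. By the Paley-Zygmund
  inequality, $(\xi-\mu)^2\ge\mu/8$ with probability at least $1/448$.
  On this event $\delta\ge 1/7$, since otherwise
  $|\xi-\mu|\le\delta(2\sqrt\mu+\delta)<\frac{16}{49}\sqrt\mu
  <\sqrt{\mu/8}$. Therefore
  \begin{align}
    \E e^{Y_{ab}}\le
    \exp(10^{-5})\left[1-\frac{1-e^{-1/49}}{448}\right]<1,
  \end{align}
  as required.
\end{proof}

When Theorem \ref{theoTable} is applied to all substrings at once,
each of $p$, $G$, and $\nu$ telescopes. This gives our main tool.

\begin{theorem}
  \label{theoOverfit}
  For every string $x$ and all $0\le j\le k<n$, we have
  \begin{align}
    \label{Overfit}
    c\,(v_{k+1}-v_k)\le(\ell_j-\ell_k)+(\ell_j-\bH^K)+C(v_j+j)\log n.
  \end{align}
\end{theorem}
\begin{proof}
  Fix $n$, $j$, and $k$. Let $T_l$ be the restriction of $\tN$ to
  words of length $l$, so that $T_{l+1}$ determines $T_l$. All sums
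  over $T_l$ below range over the values attained by strings in
  $\X^n$. Put
  \begin{align}
    s_l:=\tv_{l+1}-\tv_l,\qquad
    W_l:=\prod_{|w|=l}\frac{\tN(w)!}{\prod_b\tN(wb)!}.
  \end{align}
  These quantities and $\tl_l$ are functions of $T_{l+1}$. The entropy
  bound for multinomial coefficients gives $W_l\le 2^{\tl_l}$.

  At most $W_k$ strings have a given $T_{k+1}$. Indeed, read the
  circle starting just after $\$$. The initial context is the unique
  word of length $k$ on the circle that ends with $\$$, or $\lambda$
  if $k=0$. The string is then determined by the ordered lists of
  successors of all contexts, and there are $W_k$ choices of these
  lists.

  Let $j\le l<k$. For each word $w$ of length $l$ on the circle,
  consider the table $Z^w_{ab}:=\tN(awb)$. Its margins $\tN(aw)$ and
  $\tN(wb)$ are determined by $T_{l+1}$, and the family of these
  tables determines $T_{l+2}$. Directly from the definitions,
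  \begin{align}
    \prod_w p(Z^w)&=\frac{W_{l+1}}{W_l},
    \\
    \label{SumG}
    \sum_w G(Z^w)&=\tl_l-\tl_{l+1},
    \\
    \sum_w\nu(Z^w)&=\tv_{l+2}-2\tv_{l+1}+\tv_l=s_{l+1}-s_l,
  \end{align}
  the last identity being Cassaigne's formula \cite{C97}. Multiplying
  the inequalities of Theorem \ref{theoTable} over $w$, we obtain for
  each fixed $T_{l+1}$
  \begin{align}
    \sum_{T_{l+2}}\frac{W_{l+1}}{W_l}\,
    2^{c(s_{l+1}-s_l)-\tl_l+\tl_{l+1}}\le 1,
  \end{align}
  where $T_{l+2}$ ranges over the values consistent with $T_{l+1}$. We
  apply this successively for $l=k-1,k-2,\ldots,j$. For each fixed
  $T_{j+1}$, it follows that
  \begin{align}
    \sum_{T_{k+1}}\frac{W_k}{W_j}\,2^{c(s_k-s_j)-\tl_j+\tl_k}\le 1.
  \end{align}
  Since each $T_{k+1}$ comes from at most $W_k$ strings and
  $W_j\le 2^{\tl_j}$, the function
  \begin{align}
    Q_{jk}(x):=2^{c(s_k-s_j)-2\tl_j+\tl_k}
  \end{align}
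  sums to at most $1$ over the strings with a given $T_{j+1}$.

  Next we count the values of $T_{j+1}$ for which $\tv_j=v$, where
  $v\le n+1$. Number the contexts of length $j$ from $1$ to $v$. For
  each context $w$ and each letter $b$, record $\tN(wb)$ and, if it is
  positive, the number of the next context. This labeled graph
  determines $T_{j+1}$, because every vertex has an incoming edge and
  the labels of any path of length $j$ into a vertex spell its
  context. So there are at most $(n+2)^{2(D+1)v}$ such values.

  Consequently, the computable function
  \begin{align}
    Q(x):=\sum_{0\le j\le k<n}(n+2)^{-5-2(D+1)\tv_j}\,Q_{jk}(x)
  \end{align}
  sums over $\X^n$ to at most $n^2(n+1)(n+2)^{-5}\le(n+2)^{-2}$. By
  the coding theorem,
  \begin{align}
    \bH^K\le 2\tl_j-\tl_k-c(s_k-s_j)+C\tv_j\log n.
  \end{align}
  The claim follows from (\ref{Circle}), $s_k=v_{k+1}-v_k+1$, and
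  $s_j\le D\tv_j$.
\end{proof}

Both differences on the right of (\ref{Overfit}) are needed. Take
$D=2$, $j=0$, and $n=2^{k+1}$. For a typical string of fair coin
tosses, the left side is of order $n$ and it is matched by the
likelihood gain $\ell_0-\ell_k$. For a de Bruijn sequence of order
$k+1$, the left side is again of order $n$ but the likelihood gain is
$o(n)$. Then (\ref{Overfit}) recovers the familiar fact that de Bruijn
sequences can be compressed by a constant factor.

Now we can compare the vocabularies of any two codes.

\begin{theorem}
  \label{theoCompare}
  For any codes $\bH_1$ and $\bH_2$ and every string $x$, we have
  \begin{align}
    \bV_2\le C(\bM_2+1)
    \left[\bV_1\log n+(2\bH_1-\bH_2-\bH^K)_+\right],
  \end{align}
  where $C$ does not depend on the codes.
\end{theorem}
\begin{proof}
  Let $j$ be the reduced order of $\bH_1$. If $\bM_2\le j$ then
  $\bV_2\le\bV_1$ by (\ref{Monotone}). Otherwise $\ell_k>\bH_2$ for
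  $j\le k<\bM_2$, so (\ref{Overfit}) and (\ref{Reduced}) give
  \begin{align}
    c\,(v_{k+1}-v_k)\le 2\bH_1-\bH_2-\bH^K+C\bV_1\log n.
  \end{align}
  We sum over these $k$ and use $v_j\le\bV_1$.
\end{proof}

\section{PPM code and Kolmogorov complexity}
\label{secPPM}

In this section we show that, on strings avoiding a fixed word, PPM
wastes on average at least a constant number of bits per distinct
context. Together with Theorem \ref{theoCompare}, this will give
(\ref{Headline}).

Fix $k<n$ and put $x_i:=\$$ for $i\le 0$, so that each time
$i\in\{1,\ldots,n\}$ has a context $x_{i-k}^{i-1}$. Call time $i$
\emph{fresh} if its context differs from the contexts at times
$1,\ldots,i-1$. This property depends only on $x_1^{i-1}$, and at a
fresh time $\PPM_k$ predicts the uniform distribution. For
$u\in\X^*$ and $a\in\X$, let $A_k(u)$ be the number of fresh times $i$
such that $x_1^{i-1}$ ends with $u$. Let $B_k(u,a)$ be the number of
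those times at which also $x_i=a$. We have
\begin{align}
  \label{FreshAll}
  A_k(\lambda)&=k+\card V_k(x_1^{n-1})\ge v_k+k-1,
  \\
  \label{FreshStep}
  B_k(u,a)&\le(D+1)A_k(ua)+1\quad\text{if }|u|<k.
\end{align}
To see (\ref{FreshStep}), take the times $i<n$ counted by $B_k(u,a)$.
Their contexts are distinct, so at most $D+1$ of them lead to the same
context at time $i+1$. The latter context ends with $ua$, and its
first appearance is counted by $A_k(ua)$.

\begin{theorem}
  \label{theoFresh}
  Fix $u\in\X^*$, $a\in\X$, and $\theta\in(0,1/D)$. For every string
  $x$ and $k=\bK(x)$, we have
  \begin{align}
    \label{Bet}
    \theta A_k(u)-B_k(u,a)&\le C\,[\bD+\log(k+1)],
    \\
    \label{Spread}
    v_k+k&\le C\,[\bD+A_k(u)].
  \end{align}
\end{theorem}
\begin{proof}
  Increasing $\theta$, we may assume that it is rational. Since
  $\theta<1/D$, there is a rational $\rho>0$ such that
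  $2^{\rho\theta}(1-D^{-1}+D^{-1}2^{-\rho})\le 1$. Put
  $S_l:=\theta A_l(u)-B_l(u,a)$. As $\PPM_l$ is uniform at fresh
  times, summation over $x_n,x_{n-1},\ldots,x_1$ gives
  $\sum_{x\in\X^n}\PPM_l(x)2^{\rho S_l(x)}\le 1$. Hence the coding
  theorem applies to
  \begin{align}
    Q(x):=\frac{1}{(n+1)^2}\sum_{l<n}
    \frac{\PPM_l(x)\,2^{\rho S_l(x)}}{(l+1)^2}.
  \end{align}
  Keeping the term $l=k$ and using (\ref{PPMLower}), we obtain
  $\bH^K\le\bH+2\log(k+1)-\rho S_k+C$. This proves (\ref{Bet}).

  If $k<|u|$ then the left side of (\ref{Spread}) is bounded by a
  constant. Let $k\ge|u|$. For each prefix $wb$ of $u$, where $b$ is a
  letter, we apply (\ref{Bet}) to $w$, $b$, and $\theta=1/(2D)$.
  Together with (\ref{FreshStep}), this gives
  \begin{align}
    A_k(w)\le C\,[A_k(wb)+\bD+\log(k+1)].
  \end{align}
  Chaining these $|u|$ inequalities and using (\ref{FreshAll}), we get
  $v_k+k\le C[A_k(u)+\bD+\log(k+1)]$. The term $C\log(k+1)$ is at most
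  $k/2$ plus a constant, so it can be absorbed.
\end{proof}

We can now identify the vocabulary size of an individual string.

\begin{theorem}
  \label{theoStrings}
  Fix a word $u\in\X^*$. For every string $x$ that does not contain
  $u$, we have $\bV\le C\bD$ and
  \begin{align}
    \label{Strings}
    \frac{\bD}{C\log n}\le\bV^K\le C(\bM^K+1)\,\bD\log n.
  \end{align}
  In particular, for each fixed $\varepsilon>0$, inequality
  (\ref{Headline}) holds if also $\bH^K\ge\varepsilon n$.
\end{theorem}
\begin{proof}
  Here $A_{\bK}(u)=0$, so (\ref{VvsK}) and (\ref{Spread}) give
  $\bV\le C\bD$. The upper bound in (\ref{Strings}) then follows from
  Theorem \ref{theoCompare} with $\bH_1=\bH$ and $\bH_2=\bH^K$. For
  the lower bound, apply (\ref{PPMUpper}) at the reduced order of
  $\bH^K$. By (\ref{Reduced}), this gives
  $\bH\le\bH^K+C\bV^K\log n$. Finally, if $\bH^K\ge\varepsilon n$ then
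  $\bM^K\le C\log n$ by (\ref{OrderBound}).
\end{proof}

We will see in Section~\ref{secExamples} that the factor $\bM^K+1$ in
(\ref{Strings}) cannot be omitted.

\section{Hilberg exponents}
\label{secHilberg}

In this section $P$ is a stationary measure. Let $h_k^P$ be the
conditional entropy of a letter given the $k$ preceding ones, and let
$h^P=\inf_k h_k^P$ be the entropy rate. The redundancy of PPM is
\begin{align}
  r(n):=\E\bH(X_1^n)-nh^P\ge 0.
\end{align}
By (\ref{PPMUpper}) and $\E\ell_k(X_1^n)\le nh_k^P$, we have
$r(n)/n\to 0$. Moreover,
$I(n):=\E\bI(X_1^n;X_{n+1}^{2n})=2r(n)-r(2n)$. Thus $I(n)\le 2r(n)$
and, by the telescoping argument of \cite{D18},
$r(n)=\sum_{i\ge 0}2^{-i-1}I(2^in)$. If $I(n)\le Cn^b$ for some $b<1$,
this series gives $r(n)\le Cn^b$. Hence we may define
\begin{align}
  \beta^P:=\hb r(n)=\hb\E\bI(X_1^n;X_{n+1}^{2n}).
\end{align}
For any code $\bH_1$, the function $\min\{\bH,\bH_1\}+1$ is also a
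code, so its expectation is at least $nh^P$. Therefore
\begin{align}
  \label{Gain}
  \E\left(\bH(X_1^n)-\bH_1(X_1^n)\right)_+\le r(n)+1.
\end{align}

\begin{definition}
  A code $\bH_1$ is called competitive if there is a constant $C$ such
  that $\bH_1(x_1^n)\le\bH(x_1^n)+C\log n$ for all strings of length
  $n\ge 2$.
\end{definition}

Examples are PPM itself, Kolmogorov complexity, and
$\min\{\bH,\bH_2\}+1$ for any code $\bH_2$. We first extend
(\ref{Known}) to all competitive codes and all stationary measures.
The proof is that of \cite[Theorem 11]{D20}, carried out at the
reduced order.

\begin{theorem}
  \label{theoLower}
  For any stationary measure $P$ and any competitive code $\bH_1$,
  \begin{align}
    \beta^P\le\hb\E\bV_1(X_1^n).
  \end{align}
\end{theorem}
\begin{proof}
  Let $x=yz$ with $|y|=|z|=n\ge 2$, and let $j$ be the reduced order
  of $\bH_1$ for $x$. By (\ref{PPMUpper}) for $y$ and $z$, and by
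  (\ref{Reduced}) for $x$,
  \begin{align}
    \bH(y)+\bH(z)\le\ell_j(x)+C(v_j(x)+j)\log n
    \le\bH_1(x)+C\bV_1(x)\log n.
  \end{align}
  Since $\bH_1$ is competitive, $\bI(y;z)\le C\bV_1(x)\log n$. It
  remains to take expectations.
\end{proof}

Under the hypothesis of \cite[Theorem 13]{D20}, the choice of a
competitive code has no effect on the exponent. Let
$R_n^P:=-\log\sum_{x\in\X^n}P(x)^2$ be the R\'enyi block entropy.

\begin{theorem}
  \label{theoInvariance}
  Let $P$ be a stationary measure with $\inf_{n\ge 1}R_n^P/n>0$. For
  any competitive code $\bH_1$ and any code $\bH_2$,
  \begin{align}
    \hb\E\bV_2(X_1^n)\le\hb\E\bV_1(X_1^n).
  \end{align}
  Hence all competitive codes have the same exponent. In particular,
  \begin{align}
    \hb\E\bV^K(X_1^n)=\hb\E\bV(X_1^n).
  \end{align}
\end{theorem}
\begin{proof}
  Let $R_n^P\ge\varepsilon n$ for all $n$. By the Kraft inequality, at
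  most $2^{\varepsilon n/2}$ strings satisfy
  $\bH_2\le\varepsilon n/2$. By the Cauchy-Schwarz inequality, those
  of length $n$ have total probability at most
  $2^{-\varepsilon n/4}$. As $\bV_2\le n$, their contribution to
  $\E\bV_2$ is bounded. For the other strings, $\bM_2\le C\log n$ by
  (\ref{OrderBound}). Since $\bH_1$ is competitive,
  \begin{align}
    (2\bH_1-\bH_2-\bH^K)_+\le(\bH-\bH_2)_++(\bH-\bH^K)_++C\log n.
  \end{align}
  Thus Theorem \ref{theoCompare} and (\ref{Gain}) yield
  \begin{align}
    \E\bV_2(X_1^n)\le C\left[\E\bV_1(X_1^n)+r(n)\right]\log^2 n.
  \end{align}
  By Theorem \ref{theoLower}, the exponent of $r(n)$ does not exceed
  that of $\E\bV_1(X_1^n)$.
\end{proof}

To evaluate the common exponent, we need to exclude only those
measures which can imitate uniform noise after every word.

\begin{definition}
  A stationary measure $P$ is called biased if there are a word $u$, a
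  letter $a$, and a number $\theta_0\in[0,1/D)$ such that
  $P(wua)\le\theta_0P(wu)$ for all $w\in\X^*$.
\end{definition}

A measure is biased if $P(u)=0$ for some $u$. It is also biased if it
differs from the uniform measure and its conditional probabilities
given the infinite past have a continuous version. Indeed, some
conditional probability is then below $1/D$, and by continuity it
stays below some $\theta_0<1/D$ on a cylinder. This covers all Markov
measures except the uniform one.

\begin{theorem}
  \label{theoEquality}
  For any biased stationary measure $P$, we have
  \begin{align}
    \hb\E\bI(X_1^n;X_{n+1}^{2n})
    &=\hb\E\bV(X_1^n)
      \nonumber\\
    &=\hb\E\left[\card V_{\bK(X_1^n)}(X_1^n)+\bK(X_1^n)\right]
      \nonumber\\
    &=\hb\E\bD(X_1^n).
  \end{align}
  If also $\inf_{n\ge 1}R_n^P/n>0$, then $\hb\E\bV_1(X_1^n)=\beta^P$
  for every competitive code $\bH_1$.
\end{theorem}
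\begin{proof}
  Choose $\theta_0<\theta_1<\theta<1/D$, and then $\rho>0$ such that
  $2^{-\rho\theta_1}(1-\theta_0+\theta_02^\rho)\le 1$. Put
  $Y_k:=B_k(u,a)-\theta_1A_k(u)$. At each time counted by $A_k(u)$,
  the conditional probability of $a$ given the preceding letters is at
  most $\theta_0$. Hence $\E 2^{\rho Y_k}\le 1$ for each $k<n$, and
  Jensen's inequality gives $\E\max_{k<n}Y_k\le\rho^{-1}\log n$. We
  have
  \begin{align}
    (\theta-\theta_1)A_k(u)=[\theta A_k(u)-B_k(u,a)]+Y_k,
  \end{align}
  so (\ref{Bet}) implies $\E A_{\bK}(u)\le C[\E\bD+\log n]$. Now
  (\ref{VvsK}), (\ref{Spread}), and (\ref{Gain}) give
  \begin{align}
    \E\bV\le\E[v_{\bK}+\bK]\le C[\E\bD+\log n]\le C[r(n)+\log n].
  \end{align}
  The last term has exponent $\beta^P$, and by Theorem
  \ref{theoLower} the first has exponent at least $\beta^P$. So all
  the exponents coincide. The final claim follows from Theorem
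  \ref{theoInvariance}.
\end{proof}

Thus for biased measures, the bound of \cite{D18} in terms of the
Krichevsky-Trofimov order and its refinement (\ref{Known}) are both
equalities.

\section{Two counterexamples}
\label{secExamples}

First we show that Theorem \ref{theoInvariance} fails without a
positive R\'enyi entropy rate, even for a mixture of memoryless
sources.

\begin{theorem}
  \label{theoSparse}
  There is a biased stationary measure over $\X=\{0,1\}$ such that
  \begin{align}
    \hb\E\bV(X_1^n)=0,\qquad\hb\E\bV^K(X_1^n)=1.
  \end{align}
\end{theorem}
\begin{proof}
  Let $P=\sum_{i\ge 2}P_i/[i(i-1)]$, where $P_i$ is memoryless with
  $P_i(1)=2^{-i}$. This measure is biased since $P(w1)\le P(w)/4$. If
  $\bM(x)>0$ then $P(x)\le 2^{-\ell_0(x)}<2^{-\bH(x)}$. Hence
  $P(\bM(X_1^n)>0)\le(n+1)^{-2}$ and $\E\bV(X_1^n)\le 2$.

  Now let $n=2^i$ with $i$ large, and let $k=n/4$. Consider the
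  strings $x=0^t10^{n-t-1}$ such that $n/4\le t<n/2$ and $i^3$ divides
  $t$. Context $0^k$ is followed once by $1$ and at least $n/4$ times
  by $0$, so $\ell_k\ge i-2$. On the other hand, describing $i$ and
  then $t/i^3$ gives
  \begin{align}
    \bH^K\le 2\log i+(i-3\log i)+C<i-2.
  \end{align}
  Thus $\bM^K>k$, and $\bV^K\ge v_k=k+1$ by (\ref{Monotone}). There
  are at least $n/(5i^3)$ such strings, each with
  $P(x)\ge 1/(ei^2n)$. Hence $\E\bV^K(X_1^n)\ge n/(Ci^5)$.
\end{proof}

The strings in this proof avoid the word $11$ and satisfy
$\bD\le C\log n$ and $\bV^K>n/4$. So the factor $\bM^K+1$ in
(\ref{Strings}) is necessary, up to a factor of order $\log^2 n$.

Next we show that Theorem \ref{theoEquality} fails without bias. The
reason is that a stretch of uniform noise adds many contexts to the
vocabulary, whereas PPM of a high order encodes it without loss.

\begin{theorem}
  \label{theoNoise}
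  Let $D=2^d$ with an integer $d\ge 16$. There is a stationary measure
  $P$ with $\inf_{n\ge 1}R_n^P/n>0$ such that
  \begin{align}
    \hb\E\bI(X_1^n;X_{n+1}^{2n})\le\frac{d}{2(d-1)}
    <\frac{d-7}{d-1}\le\hb\E\bV(X_1^n).
  \end{align}
\end{theorem}
\begin{proof}
  Let $\X=\{0,1,\ldots,D-1\}$, and call the letters $0$ and $1$ bits.
  For $k\ge 1$ put $L:=(D/2)^k$. Call a time $i$ \emph{binary} if
  $X_{i-k}^{i-1}$ consists of bits, and \emph{noisy} otherwise. Let
  $P_k$ be a two-sided stationary Markov measure of order $k$ with the
  following transitions. At a noisy time, the letter is uniform on
  $\X$. At a binary time, it equals $2$ with probability $1/L$. With
  the remaining probability it is a fair bit, except that after $0^k$
  it equals $1$. We take $P:=\sum_{k\ge 1}P_k/[k(k+1)]$.

  The only transition probability above $1/2$ is that of $1$ after
  $0^k$, and it cannot be used twice in a row. So
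  $P(x_1^n)\le 2^{-\lfloor n/2\rfloor}$. This also excludes a
  degenerate one-letter marginal, and thus $\inf_n R_n^P/n>0$.

  Let $\alpha$ be the probability under $P_k$ that a time is binary. A
  switch from binary to noisy between two given consecutive times has
  probability $\alpha/L$. By stationarity, so does the opposite
  switch. After a noisy time, one of the next $k$ times is binary with
  probability at least $(2/D)^k=1/L$. Hence
  $(1-\alpha)/L\le k\alpha/L$, that is, $\alpha\ge 1/(k+1)$.

  \emph{Redundancy.} Let $r_k(n)$ be the redundancy of PPM for $P_k$,
  and let $b:=d/[2(d-1)]>1/2$. By concavity of entropy,
  $r(n)\le\sum_k r_k(n)/[k(k+1)]$. So the first inequality of the
  theorem follows if we show that
  \begin{align}
    \label{Uniform}
    r_k(n)\le Cn^b\log^2 n\quad\text{for all }k\ge 1,\ n\ge 2.
  \end{align}
  If $n\ge L^2$ then $D^k\le n^b$, and (\ref{Uniform}) follows from
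  (\ref{PPMUpper}) at order $k$.

  Let $n<L^2$ and $j:=\lceil\frac12\log n\rceil$. Call a context $w$
  of length $j$ \emph{free} if it has exactly one successor in $X_1^n$,
  counting multiplicity, and $P_k(\cdot|w)$ is uniform. Both $\PPM_j$
  and $P_k(\cdot|w)$ give this successor probability $1/D$. Let $U$ be
  the number of the other contexts that occur. Applying
  (\ref{Context}) to them, we obtain
  \begin{align}
    \label{Split}
    r_k(n)\le n\left(h_j^{P_k}-h^{P_k}\right)+C(1+\E U)\log n.
  \end{align}

  At most $2^j\le 2\sqrt n$ contexts consist of bits. Consider any
  other context $w=X_{i-j}^{i-1}$ at its last occurrence as a context.
  At least one of the times $i-j,\ldots,i$ is noisy. The expected
  number of $i\le n$ for which these times include a switch is at most
  $2jn/L\le 2j\sqrt n$. If they are all noisy, then the last
  $\min\{j,k\}$ letters of $w$ are not all bits, so $P_k(\cdot|w)$ is
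  uniform. Then $w$ is free unless it occurred earlier. For a given
  earlier position, the probability that the $j$ letters are all drawn
  at noisy times and match it is at most $D^{-j}$. So the expected
  number of such repetitions is at most $n^2D^{-j}\le 1$. Altogether,
  $\E U\le C\sqrt n\log n$.

  If $j\ge k$ then the first term in (\ref{Split}) vanishes. Let
  $j<k$. The distribution $\Lambda$ of $X_i$ given the past takes
  three values, and $h_j^{P_k}-h^{P_k}$ is at most the conditional
  entropy of $\Lambda$ given $X_{i-j}^{i-1}$. Guess that $\Lambda$ is
  the distribution with a fair bit if $X_{i-j}^{i-1}$ consists of
  bits, and that it is uniform otherwise. The guess is wrong only if
  the last $k$ letters are $0^k$, or the last $j$ letters are bits
  drawn at noisy times. This has probability at most
  $2^{-k}+(2/D)^j\le 2^{-j}$. By Fano's inequality,
  $h_j^{P_k}-h^{P_k}\le Cj2^{-j}$. Hence the first term in
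  (\ref{Split}) is at most $C\sqrt n\log n$, and (\ref{Uniform}) is
  proved.

  \emph{Vocabulary.} Let $k$ be large, $n=L$, and $m:=8^{-k}L$. For
  $L-2m<t\le L-m$, let $F_t$ be the event that times $1,\ldots,t$ are
  binary and $X_t=2$. These events are disjoint and
  \begin{align}
    \label{Events}
    \sum_t P_k(F_t)=\sum_t\frac{\alpha}{L}\left(1-\frac1L\right)^{t-1}
    \ge\frac{8^{-k}}{e(k+1)}.
  \end{align}
  We condition on $F_t$. Each of the next two properties then holds
  with probability tending to $1$ as $k\to\infty$, uniformly in $t$.

  First, $m/2\le v_k\le 3m$. The upper bound always holds, since
  $v_k\le 2^k+2m$. For the lower bound, couple $X_{t+1}^L$ with a
  uniformly random string, so that they agree unless the latter
  contains $k$ consecutive bits. This exception has probability at
  most $2m/L=o(1)$. The random string has length between $m$ and $2m$,
  and the expected number of pairs of its equal substrings of length
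  $k$ is at most $4m^2D^{-k}=o(m)$. Markov's inequality gives the
  lower bound.

  Second, $N(0^k|X_1^L)\ge 2^{-k}L/[8(k+1)]$. Indeed, $X_1^{t-1}$
  contains at least $L/[2(k+1)]$ disjoint blocks of length $k+1$.
  Given the past and $F_t$, each equals $10^k$ with probability at
  least $2^{-k-1}$. So the number of such blocks dominates a binomial
  variable whose mean tends to infinity and is at least twice the
  stated bound.

  Assume both properties. Since $0^{k+1}$ never occurs, cell $(0,0)$
  of the table $Z^w$ for $w=0^{k-1}$ is empty, whereas
  $\mu_{00}\ge N(0^k|X_1^L)^2/(L+1)$. By (\ref{Hellinger}),
  (\ref{SumG}), and (\ref{Circle}),
  \begin{align}
    \ell_{k-1}-\ell_k\ge\frac{4^{-k}L}{Ck^2}-Ck.
  \end{align}
  On the other hand, (\ref{PPMUpper}) gives
  $\bH-\ell_k\le Ck\,8^{-k}L$. So for large $k$ we have
  $\ell_{k-1}>\bH$. Then $\bM\ge k$, and $\bV\ge v_k\ge m/2$ by
  (\ref{Monotone}). Taking into account (\ref{Events}) and the weight
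  of $P_k$, we obtain under $P$
  \begin{align}
    \E\bV(X_1^L)\ge\frac{8^{-k}m}{Ck^3}=\frac{2^{(d-7)k}}{Ck^3}.
  \end{align}
  Since $L=2^{(d-1)k}$, this proves the last inequality of the theorem.
\end{proof}

As $d$ grows, the two bounds in Theorem \ref{theoNoise} tend to $1/2$
and $1$. We have not determined the largest possible gap. Both
counterexamples are non-ergodic, and we do not know how far the
hypotheses can be weakened for ergodic measures.

Let us close with the consequences for statistical language modeling.
The theorems about facts and words \cite{D11,D18,D22} derive a
power-law growth of the vocabulary, known as Heaps' law \cite{H78},
from a power-law growth of mutual information, hypothesized by Hilberg
\cite{H90}. Suppose that a stationary model of language has a positive
R\'enyi entropy rate and forbids at least one string of letters. By
Theorem \ref{theoEquality}, its Heaps exponent in the sense of
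(\ref{Voc}) is exactly the exponent of the PPM redundancy. Combining
PPM with a stronger language model in definition (\ref{Order}) cannot
change this exponent, and neither can the use of Kolmogorov complexity
as in \cite{D22}. The exponent of algorithmic mutual information, in
turn, is that of the redundancy of Kolmogorov complexity
\cite[Eq.~(55)]{D20}. So the vocabulary has the same exponent as the
algorithmic mutual information precisely when PPM attains the
redundancy exponent of Kolmogorov complexity.

\end{document}
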